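# Distributionally Robust Chance Constraints with Second-Order Moment and Support Information: Exactness above a Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust chance constraints with violation probability $\epsilon$ when the mean $\mu$, the exact covariance matrix $\Sigma\succ0$ and a closed convex support $\Xi\subseteq\mathbb R^k$ are given. Zymler, Kuhn and Rustem proved exactness theorems for the Worst-Case Conditional Value-at-Risk (CVaR) approximation when $\Xi=\mathbb R^k$, and obtained only conservative approximations for other supports. We prove exactness for all concave constraint functions whenever the normal distribution $N(\mu,\Sigma/(1-\epsilon))$ assigns to $\Xi$ a probability above an explicit, dimension-free threshold. The threshold is below $0.716$ for $\epsilon\le0.1$ and below $0.866$ for every $\epsilon$. For supports symmetric about $\mu$ and $\epsilon\le0.45$ it is the one-sigma probability $0.6826\ldots$, and this value is optimal: at any lower level exactness can fail, and detecting a violation is NP-hard. Above the threshold, joint chance constraints with concave constraint functions are equivalent to optimally scaled Worst-Case CVaR constraints, apart from a degenerate boundary case. If, in addition, the constraint functions are affine and $\Xi$ is defined by convex quadratic inequalities, the known semidefinite approximation of the Worst-Case CVaR is lossless. An example shows that exactness for nonconcave quadratic functions does not carry over.

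## 1 Introduction

We consider distributionally robust chance constrained programs

$$\begin{array}{ll}\underset{x\in\mathcal X}{\text{minimize}}&c^\top x\\ \text{subject to}&\displaystyle\inf_{\mathbb P\in\mathcal P_\Xi}\mathbb P\left(y_i^0(x)+y_i(x)^\top\tilde\xi\le0\quad\forall i=1,\dots,m\right)\ge1-\epsilon,\end{array}\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is convex, the maps $y_i^0$ and $y_i$ are affine, and $\epsilon\in(0,1)$. The set $\mathcal P_\Xi$ contains all distributions on a closed convex set $\Xi\subseteq\mathbb R^k$ with mean $\mu$ and covariance matrix $\Sigma$. The constraint is *individual* if $m=1$ and *joint* otherwise. We also allow constraint functions that are concave in $\xi$.

For $\Xi=\mathbb R^k$, exact reformulations are available. El Ghaoui *et al.* [8] reduce an individual affine constraint to a second-order cone constraint, and Vandenberghe *et al.* [20] compute worst-case probabilities by semidefinite programming (SDP). Zymler *et al.* [23, Theorem 2.2] prove that the Worst-Case CVaR approximation is exact for individual constraints with concave or quadratic functions. They also prove [23, Theorem 3.6] that it is essentially exact for joint affine constraints once the scaling parameters of Chen *et al.* [4] are optimized. Further nonlinear constraint functions are treated by Yang and Xu [22].

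Support information changes the problem. Computing tight probability bounds from two moments is already NP-hard on the nonnegative orthant [3]. For $\Xi\neq\mathbb R^k$, [23, Theorem 3.7] makes two conservative steps: it replaces the chance constraint by a Worst-Case CVaR constraint, and the latter by linear matrix inequalities (LMIs). The second step is shown to be lossless when $\Xi$ is defined by one quadratic inequality. No exactness is claimed for the first.

Later work handles supports exactly by changing the ambiguity set, so that $\Sigma$ is only an *upper bound* on the covariance matrix; see Delage and Ye [5] for expectations, and Hanasusanto *et al.* [10] and Xie and Ahmed [21] for chance constraints. Upper bounds on other dispersion measures are studied in [11]. In these models the tail of a distribution can be collapsed to its barycenter without leaving the ambiguity set. When $\Sigma$ is prescribed exactly, the lost covariance must be restored inside $\Xi$, which may be impossible.

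We show that a single Gaussian probability guarantees that it can be restored. To our knowledge, this is the first exactness criterion for prescribed covariance that applies to convex supports of arbitrary shape and dimension. Our contributions are the following.

1. In Section 2 we prove that the Worst-Case CVaR approximation is exact for concave constraint functions if $N(\mu,\Sigma/(1-\epsilon))(\Xi)$ exceeds an explicit threshold. This contains [23, Theorem 2.2(i)] as the case $\Xi=\mathbb R^k$. The factor $1/(1-\epsilon)$ is optimal. For symmetric supports and $\epsilon\le0.45$ the threshold is optimal too, and for polyhedral data it separates polynomial-time feasibility checking from NP-hardness.
2. In Section 3 we show that, under the same condition, the LMIs of [23, Theorem 3.7] represent the Worst-Case CVaR constraint exactly for any number of convex quadratic support constraints. We also extend the joint exactness theorem [23, Theorem 3.6] to all convex supports above the threshold and to concave functions.
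3. In Section 4 we give an elementary test for polyhedral supports and apply it to the reservoir model of [23].

For nonsymmetric supports we determine the best threshold only up to an additive term of order $\epsilon$. As in [23], optimizing jointly over the decisions and the scaling parameters remains a nonconvex formulation.

**Notation.** We write $\mathbb S^k$ for the symmetric $k\times k$ matrices, $\langle\cdot,\cdot\rangle$ for the trace product, and $a^+=\max\{a,0\}$. For $M\in\mathbb S^{k+1}$ we set $q_M(\xi)=[\xi^\top\,1]M[\xi^\top\,1]^\top$. The moment matrix of a nonnegative measure $\nu$ is $\Omega(\nu)=\int[\xi^\top\,1]^\top[\xi^\top\,1]\,d\nu$, and $\delta_z$ is the unit mass at $z$. Random variables carry tildes. The variables $\tilde g,\tilde g_1,\tilde g_2,\dots$ are independent and standard normal, with distribution function $\Phi$.

## 2 Distributionally Robust Individual Chance Constraints

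We first show that, on a sufficiently wide support, every tail compatible with the moments occurs in some distribution of $\mathcal P_\Xi$. We then deduce exactness and examine what happens below the threshold.

**Distributional Assumptions.** Throughout, $\Sigma\succ0$ and $\Xi$ is closed and convex. We put

$$\Omega=\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix},\qquad G_\epsilon(\Xi)=N\!\left(\mu,\tfrac{1}{1-\epsilon}\Sigma\right)(\Xi),$$

and we use the constants

$$p_0=2\Phi(1)-1\approx0.6827,\qquad\kappa=\Phi^{-1}(p_0)\approx0.4752,\qquad\epsilon_0=\Phi^{-1}(3/4)^2\approx0.4549.$$

**Definition 2.1** *The support $\Xi$ is $\epsilon$-wide if*

*(a) $G_\epsilon(\Xi)>\Phi\big(\sqrt{\kappa^2+\epsilon}\big)$, or*

*(b) $\Xi$ is symmetric about $\mu$, $\epsilon<\epsilon_0$, and $G_\epsilon(\Xi)>p_0$.*

An $\epsilon$-wide support contains $\mu$, since it is convex and $G_\epsilon(\Xi)>1/2$. By continuity, it is also $\epsilon'$-wide for all $\epsilon'$ close to $\epsilon$.

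### 2.1 The Worst-Case CVaR Approximation

For a Borel function $L:\mathbb R^k\to\mathbb R$, the Worst-Case CVaR [17, 23] is

$$\text{WC-CVaR}_\epsilon(L)=\sup_{\mathbb P\in\mathcal P_\Xi}\ \inf_{\beta\in\mathbb R}\left\{\beta+\frac1\epsilon\mathbb E_{\mathbb P}\big(L(\tilde\xi)-\beta\big)^+\right\}.$$

Since CVaR bounds the $(1-\epsilon)$-quantile from above,

$$\text{WC-CVaR}_\epsilon(L)\le0\ \Longrightarrow\ \inf_{\mathbb P\in\mathcal P_\Xi}\mathbb P\big(L(\tilde\xi)\le0\big)\ge1-\epsilon.\tag{2}$$

All our exactness results rest on the next theorem.

**Theorem 2.1 (Completion)** *Let $\Xi$ be $\epsilon$-wide, and let $\nu$ be a nonnegative measure on $\Xi$ with $\nu(\Xi)\le\epsilon$ and $\Omega(\nu)\preceq\Omega$. Then there is $\mathbb P\in\mathcal P_\Xi$ with $\mathbb P\ge\nu$. In particular, $\mathcal P_\Xi\neq\emptyset$.*

**Proof:** Translations act on moment matrices by congruence, so we may take $\mu=0$. Put $w=\nu(\Xi)$ and $S=\Sigma/(1-\epsilon)$. The matrix $(\Omega-\Omega(\nu))/(1-w)$ is positive semidefinite with last diagonal entry $1$. Hence there are $z\in\mathbb R^k$ and $R\succeq0$ with

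$$\begin{bmatrix}R+zz^\top&z\\ z^\top&1\end{bmatrix}=\frac{\Omega-\Omega(\nu)}{1-w}\preceq\frac{\Omega}{1-\epsilon}.$$

This inequality reads

$$\begin{bmatrix}S-R-zz^\top&-z\\ -z^\top&\epsilon/(1-\epsilon)\end{bmatrix}\succeq0,$$

and a Schur complement gives $zz^\top\preceq\epsilon(S-R)$.

Apply Lemma A.1 in the Appendix with $\delta=\epsilon$, using part (i) in case (a) and part (ii) in case (b) of Definition 2.1. In both cases $N(z,R)(\Xi)>p_0$. Lemma A.3 then provides a distribution $\mathbb P_0$ on $\Xi$ with mean $z$ and covariance matrix $R$. The distribution $\mathbb P=\nu+(1-w)\mathbb P_0$ has moment matrix $\Omega$. ∎

It follows that the dual of the Worst-Case CVaR problem needs only *convex* quadratic functions. For $B\in\mathbb S^{k+1}$ and $w\in\mathbb R$ define

$$v_L(B,w)=\sup\left\{\int L\,d\nu\ :\ \nu\ge0\text{ finitely supported in }\Xi,\ \ \nu(\Xi)=w,\ \ \Omega(\nu)\preceq B\right\}.$$

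**Proposition 2.1** *If $\Xi$ is $\epsilon$-wide and $L$ is Borel, then*

$$\text{WC-CVaR}_\epsilon(L)=\frac{v_L(\Omega,\epsilon)}{\epsilon}=\inf\left\{\beta+\frac1\epsilon\langle\Omega,M\rangle\ :\ M\succeq0,\ \ q_M+\beta\ge L\text{ on }\Xi\right\}.\tag{3}$$

*The common value is not $-\infty$, and the infimum is attained when it is finite.*

**Proof:** If $(\beta,M)$ is feasible, then $q_M\ge(L-\beta)^+$ on $\Xi$. Thus the infimum is at least $\text{WC-CVaR}_\epsilon(L)$.

If $\nu$ is feasible for $v_L(\Omega,\epsilon)$, Theorem 2.1 gives $\mathbb P\in\mathcal P_\Xi$ with $\mathbb P\ge\nu$. For every $\beta$,

$$\beta+\frac1\epsilon\mathbb E_{\mathbb P}(L-\beta)^+\ge\beta+\frac1\epsilon\int(L-\beta)\,d\nu=\frac1\epsilon\int L\,d\nu.$$

Hence $\text{WC-CVaR}_\epsilon(L)\ge v_L(\Omega,\epsilon)/\epsilon$. This settles the case $v_L(\Omega,\epsilon)=+\infty$.

The function $v_L$ is concave and positively homogeneous. It exceeds $-\infty$ near $(\Omega,\epsilon)$, because $\epsilon\,\Omega(\delta_\mu)\prec\Omega$. If it is finite at $(\Omega,\epsilon)$, it therefore has a supergradient $(M,\beta)$ there. By homogeneity,

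$$v_L(B,w)\le\langle B,M\rangle+\beta w\quad\text{for all }(B,w),$$

with equality at $(\Omega,\epsilon)$. Taking $\nu=0$ and arbitrary $B\succeq0$ shows that $M\succeq0$. Taking $\nu=\delta_\xi$ and $B=\Omega(\delta_\xi)$ shows that $L(\xi)\le q_M(\xi)+\beta$ on $\Xi$. So $(\beta,M)$ is feasible in (3), with value $v_L(\Omega,\epsilon)/\epsilon$. ∎

### 2.2 Exactness of the Worst-Case CVaR Approximation

Let $\chi(z)=(z-\mu)^\top\Sigma^{-1}(z-\mu)$. Since $q_{\Omega^{-1}}(z)=1+\chi(z)$, we have for $w\ge0$

$$w\,\Omega(\delta_z)\preceq\Omega\iff w\,(1+\chi(z))\le1.\tag{4}$$

Theorem 2.1 lets us use the barycenter argument familiar from covariance upper bounds.

**Theorem 2.2** *Let $\Xi$ be $\epsilon$-wide and let $L:\mathbb R^k\to\mathbb R$ be concave. The following are equivalent:*

*(i) $\inf_{\mathbb P\in\mathcal P_\Xi}\mathbb P(L(\tilde\xi)\le0)\ge1-\epsilon$;*

*(ii) $L(z)\le0$ for all $z\in\Xi$ with $\chi(z)\le(1-\epsilon)/\epsilon$;*

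*(iii) $\text{WC-CVaR}_\epsilon(L)\le0$.*

**Proof:** Suppose (ii) fails at $z$. Moving $z$ slightly towards $\mu$, we may assume that $L(z)>0$ and $\epsilon(1+\chi(z))<1$. Choose $\epsilon'>\epsilon$ such that $\Xi$ is $\epsilon'$-wide and $\epsilon'(1+\chi(z))\le1$. By (4) and Theorem 2.1, some $\mathbb P\in\mathcal P_\Xi$ has mass at least $\epsilon'$ at $z$. Thus (i) fails.

Suppose (ii) holds, and let $\nu$ be feasible for $v_L(\Omega,\epsilon)$. The barycenter $z$ of $\nu/\epsilon$ lies in $\Xi$ and satisfies $\epsilon\,\Omega(\delta_z)\preceq\Omega(\nu)\preceq\Omega$. By Jensen's inequality and (4), $\int L\,d\nu\le\epsilon L(z)\le0$. Proposition 2.1 gives (iii).

Finally, (iii) implies (i) by (2). ∎

The next example shows that neither $p_0$ nor the factor $1/(1-\epsilon)$ can be reduced.

**Example 2.1** Fix $\epsilon\in(0,1)$. Let $\mu=0$ and $\Sigma=I$, and let $\Xi$ be the centered Euclidean ball of radius $h$, where $k<h^2<k/(1-\epsilon)$. Define $s\in(0,h)$ by $\epsilon s^2+(1-\epsilon)h^2=k$, and put $L(\xi)=s-\|\xi\|$.

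If $\mathbb P(\|\tilde\xi\|<s)>\epsilon$ for a distribution on $\Xi$, then $\mathbb E_{\mathbb P}\|\tilde\xi\|^2<k$. Hence the robust chance constraint holds. Now place mass $1-k/h^2<\epsilon$ at the origin and spread the rest uniformly over the sphere of radius $h$. This distribution lies in $\mathcal P_\Xi$, and its CVaR is

$$s-\frac h\epsilon\left(\epsilon-1+\frac k{h^2}\right)=s-\frac{s^2}h>0.$$

So exactness fails. For $k=1$ and $h\uparrow(1-\epsilon)^{-1/2}$ we have $G_\epsilon(\Xi)\uparrow p_0$. If instead $1\le a<a'<1/(1-\epsilon)$ and $h^2=a'k$, then $N(0,aI)(\Xi)\to1$ as $k\to\infty$. Thus no threshold below $1$ works with a smaller inflation factor $a$.

For small $\epsilon$, almost the same obstruction occurs with an affine constraint function.

**Example 2.2** Let $\epsilon<1/2$ and $1<H<\sqrt{(1-\epsilon)/\epsilon}$. Add to Example 2.1 an uncorrelated coordinate $\tilde t$ with mean $0$ and variance $1$. For small $\eta>0$ put

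$$\Xi'=\{(\xi,t):\|\xi\|\le h,\ |t|+\eta\|\xi\|\le H\},\qquad L'(\xi,t)=t-H+\eta s.$$

Since $L'\le\eta L$ on $\Xi'$, the robust chance constraint holds.

Take $\tilde\xi$ as in Example 2.1. Let $E$ be an event of probability $\epsilon$ consisting of $\{\tilde\xi=0\}$ and a part of its complement selected by an independent coin. On $E$ put $\tilde t=H-\eta\|\tilde\xi\|$. Off $E$, draw $\tilde t$ independently of $\tilde\xi$ from $[-H+\eta h,H-\eta h]$, with first two moments $m_1,m_2$ chosen so that $\mathbb E\tilde t=0$ and $\mathbb E\tilde t^2=1$. This is possible if $m_1^2\le m_2\le(H-\eta h)^2$. Both inequalities are strict at $\eta=0$, where $m_1=-\epsilon H/(1-\epsilon)$ and $m_2=(1-\epsilon H^2)/(1-\epsilon)$.

The resulting distribution lies in $\mathcal P_{\Xi'}$, and its CVaR is at least $\mathbb E(L'\mid E)=\eta(s-s^2/h)>0$. As $\eta\downarrow0$ and $H\uparrow\sqrt{(1-\epsilon)/\epsilon}$, the ratio $G_\epsilon(\Xi')/G_\epsilon(\Xi)$ tends to $2\Phi((1-\epsilon)/\sqrt\epsilon)-1$. This exceeds $0.995$ for $\epsilon\le0.1$.

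The quadratic part of [23, Theorem 2.2] does not extend to wide supports.

**Example 2.3** Let $\mu=0$, $\Sigma=1$, $\epsilon=0.1$, $\Xi=[-3,\infty)$ and $L(\xi)=\xi^2-9$. Then $G_\epsilon(\Xi)>0.99$. The one-sided Chebyshev inequality gives $\mathbb P(\tilde\xi>3)\le0.1$, so the robust chance constraint holds. However, the distribution with masses $1/19$, $9/10$ and $9/190$ at $-3$, $0$ and $10/3$ lies in $\mathcal P_\Xi$ and has CVaR equal to $1$.

### 2.3 Tractability above and below the Threshold

One might hope that a different tractable reformulation remains exact below $p_0$. The next theorem excludes this unless P = NP.

**Theorem 2.3** *Fix a rational $\epsilon\in(0,1)$. Consider the problem of deciding whether*

$$\sup_{\mathbb P\in\mathcal P_\Xi}\mathbb P(L(\tilde\xi)>0)>\epsilon,\tag{5}$$

*where $\Xi$ is given by linear inequalities, $L$ is a minimum of finitely many affine functions, and all data are rational.*

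*(i) On instances with $\epsilon$-wide support, the problem can be solved in polynomial time.*

*(ii) For every fixed $p<p_0$, it is NP-hard on instances in which $\Xi$ is a polytope symmetric about $\mu$, $\mathcal P_\Xi\ne\emptyset$ and $G_\epsilon(\Xi)\ge p$.*

**Proof:** (i) Test by linear programming whether $L$ is positive somewhere on $\Xi$. If not, (5) is false. Otherwise, by Theorem 2.2, (5) is equivalent to

$$\min\{\chi(z):z\in\Xi,\ L(z)\ge0\}<(1-\epsilon)/\epsilon.$$

Indeed, a point violating Theorem 2.2(ii) can be moved slightly towards $\mu$, and a minimizer can be moved slightly towards a point of $\Xi$ where $L>0$. This convex quadratic program can be solved exactly in polynomial time [13].

(ii) Let $\mathcal C_d=\operatorname{conv}\{vv^\top:v\in\{-1,1\}^d\}$. Deciding whether a rational matrix $C$ lies in $\mathcal C_d$ is NP-complete; this is Pitowsky's theorem [15] on the correlation polytope, transferred by the affine isomorphism in [6, Section 5.2]. We may assume that $C$ is positive semidefinite with unit diagonal.

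The polytope $\mathcal C_d$ is defined by inequalities whose encoding lengths are polynomial in $d$ [18, Theorem 10.2]. Hence we can compute a rational $\Delta\in(0,1]$ of polynomial encoding length such that $C\in\mathcal C_d$ whenever $C$ is within entrywise distance $\Delta$ of $\mathcal C_d$.

Choose a rational $s\in(0,1/4]$, depending only on $\epsilon$ and $p$, and an integer $N\ge2\sqrt{d/\epsilon}$ with $N=O(d)$, such that

$$2\Phi\left(\frac{1-s}{\sqrt{1+\epsilon s^2/(1-\epsilon)}}\right)-1-\frac d{(1-\epsilon)N^2s^2}\ge p.\tag{6}$$

Put $\eta=(1-\epsilon)\Delta/(12N^2)$ and $w=\epsilon+\eta$. With $\xi=(t,u)\in\mathbb R\times\mathbb R^d$, define

$$\mu=0,\qquad\Sigma=\operatorname{diag}(1-w+ws^2,\ \Sigma_u),\qquad\Sigma_u=(1-w)C+w\eta^2I,$$

$$\Xi=\{(t,u):|t|\le1,\ \|u\|_\infty\le1+N(1-|t|)\},\qquad L(t,u)=\min\{s+\eta-|t|,\ 2\eta-\|u\|_\infty\}.$$

*The instance is admissible.* The set $\Xi$ contains $\{|t|\le1-s,\ \|u\|_\infty\le Ns\}$. The variance of $\tilde t$ is at most $1-\epsilon+\epsilon s^2$, and that of each $\tilde u_i$ is at most $1$. Chebyshev's inequality and (6) give $G_\epsilon(\Xi)\ge p$.

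Let $\tilde\sigma\in\{-1,1\}$ and $\tilde v\in\{-1,1\}^d$ be independent and uniform. Take $(\tilde\sigma,0)$ with probability $1-w$ and $(s\tilde\sigma,(\Sigma_u/w)^{1/2}\tilde v)$ with probability $w$. This distribution has the required moments. It is supported in $\Xi$, because $\|(\Sigma_u/w)^{1/2}\tilde v\|_\infty\le\sqrt{d/w}\le N/2$.

*If $C\in\mathcal C_d$, then (5) holds.* There is a symmetrically distributed sign vector $\tilde v'$, independent of $\tilde\sigma$, with second moment matrix $C$. Take $(\tilde\sigma,\tilde v')$ with probability $1-w$ and $(s\tilde\sigma,\eta\tilde v)$ with probability $w$. This distribution lies in $\mathcal P_\Xi$, and $L>0$ with probability $w>\epsilon$.

*If (5) holds, then $C\in\mathcal C_d$.* Let $\mathbb P\in\mathcal P_\Xi$ give the event $E=\{L>0\}$ probability greater than $\epsilon$. The variable $\tilde D=1-\tilde t^2\ge0$ has mean $w(1-s^2)$, and on $E$ it is at least $1-s^2-\eta\ge1/2$. Therefore

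$$\mathbb E(\tilde D\,1_{E^c})\le2\eta,\qquad|\mathbb P(E^c)-(1-w)|\le2\eta,\qquad\mathbb P(E^c)>0.$$

Let $\hat u$ be the projection of $\tilde u$ onto $[-1,1]^d$. Then $|\tilde u_i-\hat u_i|\le N\tilde D$ and $|\tilde u_i|\le N+1$, so

$$|\tilde u_i\tilde u_j-\hat u_i\hat u_j|\le N(N+2)\tilde D.$$

Conditionally on $E^c$, round the coordinates of $\hat u$ independently to signs with means $\hat u_i$. This yields $C'\in\mathcal C_d$ with $C'_{ij}=\mathbb E(\hat u_i\hat u_j\mid E^c)$ for $i\ne j$. For such $i,j$ we have $\mathbb E(\tilde u_i\tilde u_j)=(1-w)C_{ij}$, and $|\tilde u_i\tilde u_j|\le4\eta^2\le\eta$ on $E$. Consequently,

$$(1-w)|C_{ij}-C'_{ij}|\le\eta+2N(N+2)\eta+2\eta\le9N^2\eta\le(1-w)\Delta.$$

Hence $C\in\mathcal C_d$. ∎

## 3 Distributionally Robust Joint Chance Constraints

Let $\mathcal X_\Xi^{\rm JCC}$ be the set of $x\in\mathbb R^n$ that satisfy the chance constraint in (1). Following [4, 23], for scaling parameters $\alpha\in\mathbb R^m$ with $\alpha>0$ we define

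$$\mathcal Z_\Xi^{\rm JCC}(\alpha)=\left\{x:\ \text{WC-CVaR}_\epsilon\Big(\max_i\alpha_i\big(y_i^0(x)+y_i(x)^\top\xi\big)\Big)\le0\right\}.$$

We use the following consequence of [16, Theorem 21.1].

**Lemma 3.1 (Farkas Lemma)** *Let $K\subseteq\mathbb R^k$ be convex and let $f_0,\dots,f_l:\mathbb R^k\to\mathbb R$ be convex. Suppose that the set $\{\xi\in K:f_j(\xi)<0\ \forall j\ge1\}$ is nonempty and that $f_0\ge0$ on it. Then there are $\tau_j\ge0$ with $f_0+\sum_{j\ge1}\tau_jf_j\ge0$ on $K$.*

### 3.1 The Semidefinite Approximation

In this subsection we assume that

$$\Xi=\{\xi:q_{W_j}(\xi)\le0,\ j=1,\dots,l\},\qquad W_j\ne0,\quad q_{W_j}\text{ convex}.\tag{7}$$

Polyhedra, ellipsoids and their intersections have this form. Let $\mathcal Y_\Xi^{\rm JCC}(\alpha)$ be the set of $x$ for which there are $\beta\in\mathbb R$, $M\succeq0$ and $\tau_{ij}\ge0$ with

$$\beta+\frac1\epsilon\langle\Omega,M\rangle\le0,\qquad M+\sum_{j=1}^l\tau_{ij}W_j\succeq\begin{bmatrix}0&\frac12\alpha_iy_i(x)\\ \frac12\alpha_iy_i(x)^\top&\alpha_iy_i^0(x)-\beta\end{bmatrix}\quad\forall i.\tag{8}$$

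This is the system of [23, Theorem 3.7] with its multipliers $\tau_{0,j}$ set to zero. The set defined there lies between $\mathcal Y_\Xi^{\rm JCC}(\alpha)$ and $\mathcal Z_\Xi^{\rm JCC}(\alpha)$, so the next result applies to it as well.

**Theorem 3.1** *If $\Xi$ is $\epsilon$-wide and of the form (7), then $\mathcal Y_\Xi^{\rm JCC}(\alpha)=\mathcal Z_\Xi^{\rm JCC}(\alpha)$ for every $\alpha>0$.*

**Proof:** By Proposition 2.1, $x\in\mathcal Z_\Xi^{\rm JCC}(\alpha)$ if and only if there are $\beta$ and $M\succeq0$ with $\beta+\langle\Omega,M\rangle/\epsilon\le0$ such that each function

$$f_i(\xi)=q_M(\xi)+\beta-\alpha_i\big(y_i^0(x)+y_i(x)^\top\xi\big)$$

is nonnegative on $\Xi$. These functions are convex. The inequalities in (7) have a strictly feasible point, because $\Xi$ has positive Lebesgue measure and the zero set of each $q_{W_j}$ is a null set. By Lemma 3.1, $f_i\ge0$ on $\Xi$ if and only if $f_i+\sum_j\tau_{ij}q_{W_j}\ge0$ on $\mathbb R^k$ for some $\tau_{ij}\ge0$. This is the $i$th LMI in (8). ∎

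### 3.2 Exactness of the Worst-Case CVaR Approximation

We return to general closed convex supports. The proof below first uses Theorem 2.1 to remove the support from the ambiguity set. The scaling parameters then arise as multipliers, as in [21, 23].

**Theorem 3.2** *Let $\Xi$ be $\epsilon$-wide, and let $L_1,\dots,L_m:\mathbb R^k\to\mathbb R$ be concave with $\sup_\Xi L_i\ne0$ for all $i$. Then*

$$\inf_{\mathbb P\in\mathcal P_\Xi}\mathbb P\big(L_i(\tilde\xi)\le0\ \ \forall i\big)\ge1-\epsilon\iff\exists\,\alpha>0:\ \text{WC-CVaR}_\epsilon\big(\max_i\alpha_iL_i\big)\le0.\tag{9}$$

*Without the condition on $\sup_\Xi L_i$, the left side holds if and only if, for every $\eta>0$, the right side holds for the functions $L_i-\eta$.*

**Proof:** The implication from right to left is (2). Assume the left side, and put

$$\mathcal S=\{\xi\in\Xi:L_i(\xi)>0\text{ for some }i\}.$$

We claim that $\mathbb P(\mathcal S)\le\epsilon$ even for all $\mathbb P\in\mathcal P_{\mathbb R^k}$. Otherwise, choose $\epsilon'\in(\epsilon,\mathbb P(\mathcal S))$ such that $\Xi$ is $\epsilon'$-wide, and scale the restriction of $\mathbb P$ to $\mathcal S$ down to mass $\epsilon'$. The resulting measure $\nu$ satisfies $\Omega(\nu)\preceq\Omega$. Theorem 2.1 gives a distribution in $\mathcal P_\Xi$ with mass at least $\epsilon'$ on $\mathcal S$, a contradiction.

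For every Borel set $\mathcal S$, [23, Lemma A.2] states that

$$\sup_{\mathbb P\in\mathcal P_{\mathbb R^k}}\mathbb P(\mathcal S)=\inf\{\langle\Omega,M\rangle:M\succeq0,\ q_M\ge1\text{ on }\mathcal S\}.$$

The infimum is attained, since the feasible set is closed and $\Omega\succ0$. Thus there is $M\succeq0$ with $\langle\Omega,M\rangle\le\epsilon$ and $q_M\ge1$ on $\mathcal S$. For each $i$ we now find $\alpha_i>0$ with

$$q_M-1\ge\alpha_iL_i\quad\text{on }\Xi.\tag{10}$$

If $\sup_\Xi L_i<0$, take $\alpha_i=1/|\sup_\Xi L_i|$. If $\sup_\Xi L_i>0$, Lemma 3.1 with $K=\Xi$, $f_0=q_M-1$ and $f_1=-L_i$ gives (10) for some $\alpha_i\ge0$. Were $\alpha_i=0$, integrating (10) against a distribution in $\mathcal P_\Xi$ would give $\langle\Omega,M\rangle\ge1>\epsilon$.

By (10), the pair $(\beta,M)$ with $\beta=-1$ is feasible in (3) for $L=\max_i\alpha_iL_i$, and its value is nonpositive. This proves (9).

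For the last assertion, note that (9) applies to the functions $L_i-\eta$ for all sufficiently small $\eta>0$, and that its right side persists when $\eta$ increases. For the converse, apply (2) and let $\eta\downarrow0$ for each fixed $\mathbb P$. ∎

Let $\mathcal N$ be the set of $x$ such that $\sup_{\xi\in\Xi}\{y_i^0(x)+y_i(x)^\top\xi\}=0$ for some $i$.

**Corollary 3.1** *If $\Xi$ is $\epsilon$-wide and of the form (7), then*

$$\mathcal X_\Xi^{\rm JCC}\setminus\mathcal N\ \subseteq\ \bigcup_{\alpha>0}\mathcal Y_\Xi^{\rm JCC}(\alpha)\ \subseteq\ \mathcal X_\Xi^{\rm JCC}.$$

*For $m=1$ we have $\mathcal X_\Xi^{\rm JCC}=\mathcal Y_\Xi^{\rm JCC}(1)$.*

**Proof:** Combine Theorems 2.2, 3.1 and 3.2. ∎

**Remark 3.1** For $\Xi=\mathbb R^k$, the set $\mathcal N$ is the exceptional set of [23, Remark 3.2]. In general, each supremum defining $\mathcal N$ is a convex function of $x$. If each of these functions is negative somewhere, then $\mathcal N$ lies in a finite union of boundaries of convex sets and is a Lebesgue null set.

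## 4 Numerical Illustration

Table 1 lists the thresholds of Definition 2.1. By Example 2.1, none of them can be lowered below $p_0$.

| $\epsilon$ | 1% | 5% | 10% | any $\epsilon<1$ |
|---|---|---|---|---|
| convex support | 0.687 | 0.701 | 0.716 | 0.866 |
| symmetric convex support | 0.683 | 0.683 | 0.683 | 0.866 |

Table 1: Values of $G_\epsilon(\Xi)$ that suffice for exactness, rounded up.

For polyhedra, wideness can be certified without integration.

**Corollary 4.1** *Let $\Xi=\{\xi:a_j^\top\xi\le b_j,\ j=1,\dots,l\}$, and suppose that*

$$b_j-a_j^\top\mu\ \ge\ \sqrt{\frac{2\ln(4l)}{1-\epsilon}}\ \sqrt{a_j^\top\Sigma a_j}\qquad\forall j.$$

*Then $\Xi$ is $\epsilon$-wide.*

**Proof:** Since $\Phi(-t)\le\frac12e^{-t^2/2}$ for $t\ge0$, each inequality fails with probability at most $1/(8l)$ under $N(\mu,\Sigma/(1-\epsilon))$. Hence $G_\epsilon(\Xi)\ge7/8>\Phi(\sqrt{\kappa^2+1})$. ∎

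A wide support can still matter a great deal. For $k=100$ and $\epsilon=1\%$, a box extending $3.7$ standard deviations from the mean is $\epsilon$-wide for every positive definite correlation matrix. Ignoring this box would force a safety margin of $\sqrt{99}\approx9.95$ standard deviations for a constraint on a single coordinate.

In the reservoir model of [23, Section 4], the support is $[0,2]^5$, and each inflow has mean $1$ and standard deviation $0.1$. The ten facets lie ten standard deviations from the mean, so Corollary 4.1 applies for every $\epsilon\le0.9$. This covers all instances tested there. For this model, (8) therefore represents the Worst-Case CVaR constraint exactly, and optimizing over $\alpha$ recovers the joint chance constraint outside $\mathcal N$.

## A Gaussian Probabilities and Moment Problems

Ehrhard's inequality [7] states that, for the standard Gaussian measure $\gamma$, convex sets $K_1,K_2$ of positive measure and $\lambda\in(0,1)$,

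$$\Phi^{-1}\big(\gamma(\lambda K_1+(1-\lambda)K_2)\big)\ge\lambda\,\Phi^{-1}(\gamma(K_1))+(1-\lambda)\,\Phi^{-1}(\gamma(K_2)).$$

We use it to trade a reduction of the covariance against a shift of the mean.

**Lemma A.1** *Let $K$ be closed and convex, and suppose that $N(0,S)(K)\ge\Phi(a)$, where $S\succ0$ and $a>0$. Let $0\preceq R\preceq S$ and $zz^\top\preceq\delta(S-R)$ with $\delta\ge0$.*

*(i) If $\delta<a^2$, then $N(z,R)(K)\ge\Phi(\sqrt{a^2-\delta})$.*

*(ii) If $K=-K$ and $\delta\le\epsilon_0$, then $N(z,R)(K)\ge\Phi(a)$.*

**Proof:** For $t\in(0,1)$, the pair $((1-t)z,(1-t)R+tS)$ also satisfies the hypotheses. The probability of a closed set is upper semicontinuous under weak convergence, so by letting $t\downarrow0$ we may assume that $R\succ0$. We may also assume that $K\ne\mathbb R^k$.

The function $F(y)=\Phi^{-1}(N(y,R)(K))$ is then finite, and it is concave by Ehrhard's inequality. Let $u$ be a supergradient of $F$ at $z$, and put $\sigma^2=u^\top(S-R)u$. Then $|u^\top z|\le\sqrt\delta\,\sigma$. For $\tilde y\sim N(0,S-R)$,

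$$\Phi(a)\le N(0,S)(K)=\mathbb E\,\Phi(F(\tilde y)).$$

(i) Use $F(y)\le F(z)+\sqrt\delta\,\sigma+u^\top y$ and the identity $\mathbb E\,\Phi(b+\sigma\tilde g)=\Phi(b/\sqrt{1+\sigma^2})$. With the Cauchy–Schwarz inequality, these give

$$a\le\frac{F(z)+\sqrt\delta\,\sigma}{\sqrt{1+\sigma^2}}\le\sqrt{(F(z)^+)^2+\delta}.$$

Hence $F(z)\ge\sqrt{a^2-\delta}$.

(ii) Now $F$ is even, so $F(y)\le F(z)+\sqrt{\epsilon_0}\,\sigma-|u^\top y|$. With $b=F(z)^+$ and $\tilde U=\sqrt{\epsilon_0}-|\tilde g|$, we obtain $\Phi(a)\le\mathbb E\,\Phi(b+\sigma\tilde U)$.

The variable $|\tilde g|$ has median $\sqrt{\epsilon_0}$ and a decreasing density on $[0,\infty)$. Hence $\mathbb P(\tilde U>t)\le\mathbb P(-\tilde U>t)$ for $t\ge0$, and by taking complements also for $t<0$. Therefore

$$\Phi(a)\le\tfrac12\,\mathbb E\big[\Phi(b+\sigma\tilde U)+\Phi(b-\sigma\tilde U)\big]\le\Phi(b).$$

The last step holds because, for $b\ge0$, the function $\Phi(b+t)+\Phi(b-t)$ is nonincreasing in $|t|$. As $a>0$, we conclude that $F(z)\ge a$. ∎

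Next we need an auxiliary bound on the Gaussian measure of an ellipsoid that need not be centered. Extremal problems of this kind for centered ellipsoids were studied by Bakirov [1] and by Székely and Bakirov [19]. We include a full proof. It integrates along the curve on which the cumulant generating function is real, a steepest descent device used for related exponents by Kwaśnicki [14].

**Lemma A.2** *Let $d\ge1$, $\lambda_j>0$, $b_j\in\mathbb R$ and $\tilde X=\sum_{j=1}^d\big(\tfrac12\lambda_j(\tilde g_j^2-1)+b_j\tilde g_j\big)$. Then $\mathbb P(\tilde X\le0)\le p_0$.*

**Proof:** With $\beta_j=b_j^2/\lambda_j^2$, the cumulant generating function of $\tilde X$ is

$$\Lambda(s)=\frac12\sum_j\left(-\log(1-\lambda_js)-\lambda_js+\beta_j\frac{(\lambda_js)^2}{1-\lambda_js}\right).$$

It is holomorphic near $0$ and in the upper half-plane. Write $s=\rho e^{\mathrm i\theta}$ with $\theta\in(0,\pi/2]$, and put $c=\cos\theta$ and $D(r)=1-2cr+r^2$. Define

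$$A(x)=\int_0^x\frac{r}{D(r)}\,dr,\qquad B(x)=\int_0^x\frac{r(2c-r)}{D(r)}\,dr=\int_0^x\left(\frac1{D(r)}-1\right)dr.$$

The derivative of $-\log(1-re^{\mathrm i\theta})-re^{\mathrm i\theta}$ with respect to $r$ is

$$\frac{re^{2\mathrm i\theta}}{1-re^{\mathrm i\theta}}=-A'(r)+B'(r)e^{\mathrm i\theta}.$$

With $x_j=\lambda_j\rho$, it follows that $\Lambda(s)=-U+Ve^{\mathrm i\theta}$, where

$$2U=\sum_j\big(A(x_j)+\beta_jx_jA'(x_j)\big),\qquad2V=\sum_j\big(B(x_j)+\beta_jx_jB'(x_j)\big).$$

All summands of $2U$ are positive. Since $D(r)\le1+r^2$, we have $U\to\infty$ as $\rho\to\infty$, uniformly in $\theta$.

*Step 1: the contour.* Fix $\rho>0$. The second formula for $B$ shows that $\partial V/\partial c>0$. We have $V<0$ at $c=0$. As $c\uparrow1$, the $j$th summand of $2V$ has a positive limit if $x_j<1$, and tends to $+\infty$ otherwise. Hence $V$ vanishes at a unique angle $\theta(\rho)\in(0,\pi/2)$, which is smooth in $\rho$ by the implicit function theorem.

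On the curve $s(\rho)=\rho e^{\mathrm i\theta(\rho)}$ we have $\Lambda(s(\rho))=-w(\rho)$ with $w(\rho)=U>0$. There $\partial_\theta\operatorname{Im}\Lambda=\sin\theta\,\partial_\theta V\ne0$, so $\Lambda'\ne0$. Also $s'(\rho)\neq0$, and thus $w'(\rho)\ne0$. Since $w(0+)=0$ and $w\to\infty$, the map $w$ is an increasing bijection of $(0,\infty)$. Let $\Theta(w)$ denote the angle as a function of $w$.

*Step 2: an integral formula.* As $\tilde X$ has no atoms, the inversion formula [9] gives

$$\mathbb P(\tilde X>0)=\frac12+\frac1\pi\lim_{\eta\downarrow0,\ T\uparrow\infty}\operatorname{Im}\int_{\mathrm i\eta}^{\mathrm iT}e^{\Lambda(s)}\frac{ds}s.$$

Deform the segment into the circular arc from $\mathrm i\eta$ to $s(\eta)$, the curve from $s(\eta)$ to $s(T)$, and the circular arc from $s(T)$ to $\mathrm iT$. The first arc contributes $\theta(\eta)-\pi/2+o(1)$ to the imaginary part. On the last arc $V\le0$ and $c\ge0$, so $\operatorname{Re}\Lambda\le-U$, and its contribution tends to zero. The curve contributes $\int_\eta^Te^{-w(\rho)}\theta'(\rho)\,d\rho$. Integration by parts yields

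$$\mathbb P(\tilde X>0)=\frac1\pi\int_0^\infty\Theta(w)e^{-w}\,dw.\tag{11}$$

*Step 3: comparison.* Fix $\theta\in(0,\pi/2)$. The map $A$ is an increasing bijection of $[0,\infty)$, and $\psi=B\circ A^{-1}$ satisfies $\psi(0)=0$ and $\psi'(A(x))=2c-x$. Hence $\psi$ is strictly concave, has a unique positive zero $a(\theta)$, and is positive on $(0,a(\theta))$.

Let $\Theta_*$ be the angle function of $\tilde X_*=(\tilde g^2-1)/2$. Then $\Theta_*(w)=\theta$ if and only if $2w=a(\theta)$. So $\Theta_*$ is a continuous bijection from $(0,\infty)$ onto $(0,\pi/2)$. It is decreasing, because $B(\rho)=0$ requires $\rho>2c$, which forces $\Theta_*(0+)=\pi/2$.

Now suppose that $\Theta(w)=\theta$. Since $V=0$ at the corresponding point, some $j$ satisfies $B(x_j)+\beta_jx_jB'(x_j)\le0$. Put $a_j=A(x_j)+\beta_jx_jA'(x_j)>0$. By concavity,

$$\psi(a_j)\le B(x_j)+\beta_jx_jB'(x_j)\le0.$$

Thus $2w\ge a_j\ge a(\theta)$, and so $\Theta_*(w)\le\theta=\Theta(w)$. By (11), $\mathbb P(\tilde X>0)\ge\mathbb P(\tilde X_*>0)=1-p_0$. ∎

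The last lemma turns Gaussian mass into a solution of a moment problem. Comparing the probability of a set with the probability that a quadratic function exceeds its mean is the idea behind the approximate $\mathcal S$-lemmas of Ben-Tal *et al.* [2] and He *et al.* [12].

**Lemma A.3** *Let $K$ be closed and convex, let $R\succeq0$, and suppose that $N(z,R)(K)>p_0$. Then $K$ carries a finitely supported distribution with mean $z$ and covariance matrix $R$.*

**Proof:** The case $R=0$ is trivial. Otherwise we parametrize the affine support of $N(z,R)$, and so assume that $z=0$ and $R=I$.

If the claim fails, then $(0,I)$ is not in the convex hull of $\{(\xi,\xi\xi^\top):\xi\in K\}$. Separation gives a nonconstant polynomial $f$ of degree at most two that has Gaussian mean zero and satisfies $f\le0$ on $K$. After a rotation,

$$f(\xi)=\sum_j\left(\tfrac12\lambda_j(\xi_j^2-1)+b_j\xi_j\right).$$

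Let $J=\{j:\lambda_j>0\}$. If $J$ is empty, then either $f(0)>0$, so that $0\notin K$, or $f$ is a nonzero linear function. In both cases the convex set $K$ has Gaussian measure at most $1/2$, a contradiction.

If $J$ is nonempty, let $\Pi$ be the orthogonal projection onto the coordinates in $J$. Lemma A.1(i) with $z=0$ and $\delta=0$ gives $N(0,\Pi)(K)>p_0$. On the range of $\Pi$ we have

$$f(\xi)\ge\sum_{j\in J}\left(\tfrac12\lambda_j(\xi_j^2-1)+b_j\xi_j\right).$$

Since $f\le0$ on $K$, Lemma A.2 gives $N(0,\Pi)(K)\le p_0$, again a contradiction. ∎
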